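# A Degree Threshold for Branch-and-Cut on the Second-Order Cone Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enumerative algorithm of Fernandes, Fukushima, Júdice and Sherali for the Second-Order Cone Eigenvalue Complementarity Problem (SOCEiCP) branches on single variables and uses relaxations of degree two. We study how much a stronger method can gain when it must prove exactly that an interval contains no eigenvalue. The method may use arbitrary polynomial disjunctions, cuts implied by its relaxations, and Reformulation-Linearization and sum-of-squares constraints, all of degree at most $k$. For every order $n$ divisible by three and every $2\le k\le cn$, where $c>0$ is an absolute constant, we construct an instance with three-dimensional cones and integer entries bounded by $n$. On this instance, such a method needs $2^{2^{cn}}$ distinct disjunctions and cuts, or $2^{cn}$ successive rounds of unlimited cuts. At degree $O(k)$, the same instance needs no branching or cutting. The original algorithm needs at most $2^{2^{O(n)}}$ nodes on data of this size. Over the nonnegative orthant, $n$ distinct disjunctions and degree four suffice for all data.

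**Keywords:** Eigenvalue Problems, Complementarity Problems, Global Optimization, Branch-and-Cut, Lower Bounds.

**AMS Subject Classification:** 90C33, 90C26, 90C57, 90C60

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite, and let $K=K_1\times\cdots\times K_r\subseteq\mathbb R^n$, where

$$K_i=\{x^i=(x^i_0,\bar x^i)\in\mathbb R^{n_i}:\|\bar x^i\|\le x_0^i\}.$$

The *Second-Order Cone Eigenvalue Complementarity Problem* (**SOCEiCP**) [1, 8] asks for an *eigenvalue* $\lambda\in\mathbb R$ and a vector $x$ such that

$$w=(\lambda B-A)x,\qquad x^Tw=0,\qquad x,w\in K,\qquad \sum_{i=1}^r x_0^i=1. \tag{1}$$

If every $n_i$ equals one, then $K=\mathbb R^n_+$ and (1) is the ordinary *Eigenvalue Complementarity Problem* (**EiCP**).

Fernandes, Fukushima, Júdice and Sherali [8] solve (1) by an enumerative algorithm. It relaxes the products $\lambda x_j$ and $x_jw_j$ by the Reformulation-Linearization Technique (RLT) [22] and subdivides the ranges of the variables $x_j$. Their convergence theorem does not bound the size of the tree. A run may stop at the root, because the local optimizer may happen to return a solution. Discarding a region without solutions cannot be shortened in this way. We therefore study the following task:

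**EXCL**$(l,u)$**:** Given that (1) has no eigenvalue in $[l,u]$, certify this fact.

This task arises when an eigenvalue is to be certified as extreme, or a list of eigenvalues as complete (see [9] for the EiCP).

There are three standard ways of strengthening the algorithm. One can raise the degree of the relaxation and add sum-of-squares constraints [20, 22]. One can branch on more general functions; Ahmadi, Dash, Hua and Stellato [2] show that subdivision can replace growth of the degree in certificates of nonnegativity. Finally, one can derive cuts from a relaxation and use them as factors in the next one, as in bound tightening and in the successive convex relaxations of Kojima and Tunçel [19].

We allow all three at once, with real coefficients of any size and polynomials of degree at most $k$. For $n$ divisible by three and $2\le k\le cn$, Theorem 5.4 gives an instance with $B=I$, all $n_i=3$ and integer entries bounded by $n$ such that:

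(i) every certificate of degree $k$ for EXCL$(-\frac12,\frac12)$ uses at least $2^{2^{cn}}$ distinct polynomials as disjunctions or single cuts, or has a path with at least $2^{cn}$ rounds, each of which may add infinitely many cuts;

(ii) the root relaxation of degree $O(k)$ is already infeasible.

The algorithm of [8] needs at most $2^{2^{O(n)}}$ nodes on such data. Hence, up to degree $cn$, better disjunctions and individually added cuts can improve only the constant in the top exponent. For the EiCP, by contrast, $n$ distinct disjunctions and degree four always suffice. We also determine, up to a logarithmic factor in the exponent, how the number of disjunctions and cuts needed for our instances depends on the size of their infeasibility.

The closest earlier lower bounds concern integer or Boolean variables. They cover variable branching [17], general linear disjunctions [11], and semialgebraic proofs with squares [13, 23]. For binary variables, enumeration limits any such bound to a single exponential. For real variables, Grigoriev and Vorobjov [14] give an exponential degree bound for certificates without branching or cuts. We are not aware of an earlier lower bound beyond a single exponential that allows arbitrary polynomial disjunctions and cuts.

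Our proof borrows two devices. The first is the consistent assignment of values to the short consequences of an inconsistent binomial system on an expander, from Buss, Grigoriev, Impagliazzo and Pitassi [6] and Grigoriev [12]. The second is repeated squaring (see [14, 16]). We place the binomial system over the positive reals, where each equation describes the boundary of a second-order cone, and we make its inconsistency small. The assignment then becomes almost a ring homomorphism. This lets us localize it to a region that the given disjunctions do not split.

Section 2 defines the certificates and proves the two general upper bounds. Section 3 constructs the instances. Upper and lower bounds for them occupy Sections 4 and 5, and Section 6 contains conclusions. Throughout, $c$ and $C$ denote positive absolute constants.

## 2. Branch-and-Cut Certificates and General Upper Bounds

Let $J=\operatorname{diag}(1,-1,\dots,-1)$, and let $\circ$ denote the Hadamard product. As in [8], we use the variables $\zeta=(x,w,\lambda,y,z)$ and the equations

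$$\begin{gathered}w-By+Ax=0,\qquad y=\lambda x,\qquad z=x\circ w,\\ \sum_i x_0^i=1,\qquad \sum_i y_0^i=\lambda,\qquad \sum_j z_j^i=0\quad(i=1,\dots,r).\end{gathered}\tag{2}$$

The *root inequalities* are, for all $i$ and $j$,

$$a^Tx^i\ge0,\qquad a^Tw^i\ge 0\qquad\text{for all }a\in K_i, \tag{3}$$

$$(x^i)^TJx^i\ge0,\qquad (w^i)^TJw^i\ge0, \tag{4}$$

$$l\le\lambda\le u,\qquad -1\le x^i_j\le1,\qquad -U_i\le w_j^i\le U_i. \tag{5}$$

Following [8, Section 5.4], we take $U_i=\sum_j(\max\{|l|,|u|\}|B_{tj}|+|A_{tj}|)$, where $t$ is the row of $w_0^i$.

A *node* is a family $\mathcal G$ of polynomials $g$, representing inequalities $g\ge0$, that includes (3)–(5). Its *relaxation of degree* $k\ge2$ asks for a linear functional $\Lambda$ on the polynomials in $\zeta$ of degree at most $k$ such that

$$\Lambda(1)=1,\qquad \Lambda(ph)=0,\qquad \Lambda(p^2g_1\cdots g_j)\ge0. \tag{6}$$

Here $p$ is any polynomial, $h=0$ is any equation in (2), $j\ge0$, and $g_1,\dots,g_j\in\mathcal G$. Each condition is imposed whenever its argument has degree at most $k$. A polynomial $g$ of degree at most $k$ is a *cut* if $\Lambda(g)\ge0$ for every feasible $\Lambda$.

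A *certificate of degree* $k$ is a finite tree whose leaves have infeasible relaxations. It is grown from the root (3)–(5) by the following steps.

**Branching.** Choose any polynomial $g$ of degree at most $k$. Add $g$ to one child and $-g$ to the other.

**Single cut.** Create one child by adding a cut.

**Round.** Create one child by adding any family of cuts, possibly all of them.

We write $H$ for the number of distinct polynomials used in branchings and single cuts, and $R$ for the largest number of rounds on a path. Evaluation at a solution of (1) with $\lambda\in[l,u]$ stays feasible along some path. Hence a certificate solves EXCL$(l,u)$.

Given a feasible $\Lambda$, call a polynomial $f$ of degree at most $k/2$ *null* if $\Lambda(f^2)=0$, and write $f\equiv g$ if $f-g$ is null. By the Cauchy–Schwarz inequality, a null $f$ satisfies $\Lambda(fp)=0$ whenever $\deg p\le k/2$. Thus the null polynomials form a linear space, and

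$$f\equiv0,\quad \deg(fp)\le k/4\quad\Longrightarrow\quad fp\equiv0. \tag{7}$$

If $k\ge4$, the equations (2) hold with $\equiv$ in place of $=$.

**Proposition 2.1** *Let $A$, $B$ and $l<u$ be rational, with numerators and denominators bounded by $2^n$, and suppose that $[l,u]$ contains no eigenvalue. Run the enumerative algorithm of [8] on $[l,u]$ with tolerance zero, until no open node remains. It produces a certificate of degree two with $R=0$ and at most $2^{2^{Cn}}$ nodes.*

*Proof* If $\Lambda$ satisfies (6) at a node, then $\Lambda(\zeta)$ satisfies the linear, conic and bound-factor constraints of the node program NLP$_3$ of [8]. So every node that the algorithm discards has an infeasible relaxation.

Suppose that the root program is feasible. Its feasible set is compact and convex, and its objective $\|y-\lambda x\|^2+\|z-x\circ w\|^2$ is positive there. We use [16, Theorem 1], which concerns integer polynomials of degree at most four in $\nu$ variables, with coefficients bounded by $h$. A nonzero minimum of such a polynomial, over a compact connected set defined by $M$ weak inequalities and equations of the same kind, has absolute value at least

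$$\big(2^{4-\nu/2}\max\{h,2\nu+2M\}\,4^\nu\big)^{-\nu 8^\nu}.$$

After clearing denominators, this shows that the largest scaled violation $\psi$ in [8, (63)] always exceeds some $\epsilon=2^{-2^{O(n)}}$.

The bound-factor constraints limit the scaled violation of a product involving $x_j$ to a quarter of the width of its interval. Thus only intervals wider than $4\epsilon$ are split. By the rule [8, (64)], each part keeps at least a tenth of the width. Every leaf box therefore has volume at least $(0.4\epsilon)^n$, and there are at most $(5/\epsilon)^n$ leaves. ■

The next result combines complementarity branching with the usual extraction of a point from a multiplication operator (see [15]).

**Proposition 2.2** *Let $K=\mathbb R^n_+$, let the data be real, and suppose that $[l,u]$ contains no eigenvalue. Then there is a certificate of degree four with $H=n$, $R=0$ and $2^n$ leaves.*

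*Proof* Branch on $w_i-x_i$ for every $i$, and suppose that $\Lambda$ is feasible at a leaf. By (2), $x_iw_i\equiv0$. If the leaf contains $w_i-x_i\ge0$, then

$$0\le\Lambda\big(p^2x_i(w_i-x_i)\big)=-\Lambda(p^2x_i^2),\qquad p\in\{1,\lambda\},$$

so $x_i\equiv\lambda x_i\equiv0$. Likewise $w_i\equiv0$ on the set $I$ of the other indices. Hence $\lambda x_I\equiv B_{II}^{-1}A_{II}x_I$.

Let $V$ be the span of $x_1,\dots,x_n$ modulo null polynomials, with inner product $\Lambda(fg)$. It is nonzero because $\sum_i x_i\equiv1$. For each linear form $f$ in $x$ there is a linear form $f'$ with $\lambda f\equiv f'$. If $f$ is null, then $\Lambda(f'^2)=\Lambda(f\cdot\lambda f')=0$. So multiplication by $\lambda$ defines a self-adjoint operator on $V$.

Choose $f$ with $\Lambda(f^2)=1$ and $\lambda f\equiv\lambda^*f$, and put $x^*=\Lambda(f^2x)$ and $w^*=\Lambda(f^2w)$. These vectors are nonnegative, $x^*$ vanishes outside $I$, and $w^*$ vanishes on $I$. Moreover,

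$$\sum_i x^*_i=1,\qquad w^*=(\lambda^*B-A)x^*,\qquad \lambda^*=\Lambda(f^2\lambda)\in[l,u].$$

This contradicts the hypothesis. ■

## 3. A Family of SOCEiCP Instances

### 3.1. *An expanding digraph*

A *circulation* is a real function on the arcs of a digraph with equal inflow and outflow at each vertex. Connectivity refers to the underlying undirected graph.

**Proposition 3.1** *There is a constant $c_0\in(0,1]$ with the following property. For every sufficiently large $m$ congruent to $1$ modulo $6$, there is a connected loopless digraph $G$ on $m$ vertices such that:*

(i) *One vertex $o$ has indegree and outdegree one, and all others have indegree and outdegree two. The arcs are partitioned into directed cycles of length at most four, called short cycles.*

(ii) *After deleting any set of at most $c_0m$ arcs, some component has more than $2m/3$ vertices.*

(iii) *The circulations are spanned by nonnegative integer circulations $\gamma^1,\dots,\gamma^d$, with $d\le2m$, that include the short cycles. On every arc $e$, $\sum_j\gamma^j_e\le\kappa$, where $\kappa\le C\log m$ is an integer.*

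*Proof* There is $h>0$ such that, for every large even order, some cubic graph has at least $h|S|$ edges leaving each set $S$ of at most half of its vertices [4]. Take such a graph $\Gamma$ on $(m-1)/3$ vertices. Replace each vertex by a directed triangle with one corner for each incident edge. Replace each edge by a directed 2-cycle between its two corners. Subdivide one triangle arc by the vertex $o$. This gives (i).

For (ii), remove from $\Gamma$ each edge whose 2-cycle lost an arc, and all edges at each vertex whose cycle lost an arc. At most $3c_0m$ edges are removed. If no component has more than three quarters of the vertices, then some union of components has between one and three quarters of them. This requires the removal of at least $h(m-1)/12$ edges, which is impossible for small $c_0$. The large component gives more than $3(m-1)/4>2m/3$ connected vertices of $G$.

For (iii), we use the fact that every simple graph on $\nu$ vertices has a cycle basis over $\mathbb F_2$ in which each edge occurs $O(\log\nu)$ times [18, 21]. Apply this to $G$ with all arcs subdivided, and orient the $m$ basis elements. We obtain circulations with entries in $\{0,\pm1\}$, at most $\kappa_0=O(\log m)$ of which use any one arc. They are independent modulo two, so they form a real basis. Add to each of them, once, every short cycle on which it has a negative entry. Together with the short cycles, the resulting circulations satisfy (iii) with $\kappa=5\kappa_0+1$. ■

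*Remark 1* The earlier bound $O(\log^2\nu)$ of Freedman and Hastings [10] gives $\kappa=O(\log^2m)$, which also suffices for Theorem 5.4.

Attach a variable $\xi_e$ to each of the $2m-1$ arcs and a variable $s_v$ to each vertex. For $\delta>0$, consider the equations

$$\xi_e\xi_f=s_v^2\quad(e,f\text{ leaving }v),\qquad\quad \xi_e\xi_f=s_v^2\quad(e,f\text{ entering }v), \tag{8}$$

one pair for each vertex $v$. At $o$, the missing outgoing variable is read as $1$ and the missing incoming variable as $1+\delta$. Multiplying each group over all vertices gives

$$\prod_e\xi_e=\prod_vs_v^2=(1+\delta)\prod_e\xi_e. \tag{9}$$

So (8) has no solution with all $\xi_e\ge1$.

### 3.2. *The matrix $A$*

Fix integers $q\ge1$ and $b\ge2$, and put

$$\delta=b^{-2^q},\qquad N=5m+q,\qquad r_1=4m+q.$$

Write a vector $(x_0,x_1,x_2)$ as $\langle a,a',s\rangle$, where $a=x_0+x_1$, $a'=x_0-x_1$ and $s=x_2$. Then $x^TJx=aa'-s^2$, and $x$ lies in the second-order cone if and only if $a,a'\ge0$ and $aa'\ge s^2$.

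The $r_1$ *main blocks* are modelled on the following vectors, which depend linearly on the parameters $\tau,\xi,s,\theta_1,\dots,\theta_q$:

(a) $\langle\xi_e,\xi_f,s_v\rangle$ for each equation in (8), with $\tau$ in place of $1$ and $\tau+\theta_q$ in place of $1+\delta$;

(b) $\langle\tau,\theta_j,\theta_{j-1}\rangle$ for $j=1,\dots,q$, where $\theta_0=\tau/b$;

(c) $\langle\xi_e-\tau,0,0\rangle$ for each arc $e$;

(d) $\langle\sigma,0,0\rangle$, where $\sigma$ is determined by $\sum_{i\le r_1}x_0^i=N\tau$.

As the parameters vary, these blocks fill a subspace of $\mathbb R^{3r_1}$. Each parameter occurs as a coordinate of some block, and we identify it with one such coordinate. The subspace is then defined by at most $3r_1$ linear equations $h_j(x)=0$, namely the equation in (d) and the equations expressing the other coordinates through the parameters. Their coefficients can be taken to be integers bounded by $\max\{N,b\}$.

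Pad this list with zero forms to any length $r_2\ge3r_1$, and add $r_2$ three-dimensional *control blocks*. Thus $n=3(r_1+r_2)$. Let $B=I$, and define $A$ by

$$(Ax)^i=-Jx^i\quad(i\le r_1),\qquad (Ax)^{r_1+j}=x^{r_1+j}-(0,h_j(x),0)\quad(j\le r_2).$$

The equation $w=(\lambda I-A)x$ becomes

$$w^i=(\lambda I+J)x^i,\qquad w^{r_1+j}=(\lambda-1)x^{r_1+j}+(0,h_j(x),0). \tag{10}$$

We denote this instance, with $[l,u]=[-\frac12,\frac12]$, by $\mathbf P(m,q,b)$. All of its bounds $U_i$ equal $3/2$.

## 4. Upper Bounds for the Family

We first show that a relaxation of constant degree recovers the system (8). Let $\hat\xi_e=1+N(x_0^i+x_1^i)$, where $i$ is the block (c) of the arc $e$, and let $\hat s_v=Ns_v$.

**Proposition 4.1** *Let $k\ge16$, and let $\Lambda$ be feasible at a node for $\mathbf P(m,q,b)$. Then $\hat\xi$ and $\hat s$ satisfy (8) with $\equiv$ in place of $=$.*

*Proof* The relations (10) hold modulo null polynomials. For a control block $i$, the inequality $\lambda\le\frac12$ gives

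$$0\le\Lambda(x_0^iw_0^i)=\Lambda\big((\lambda-1)(x^i_0)^2\big)\le-\tfrac12\Lambda\big((x_0^i)^2\big).$$

Thus $x_0^i\equiv w_0^i\equiv0$, and (4) gives $x^i\equiv w^i\equiv0$. Hence every $h_j(x)$ is null. The main blocks therefore have the forms (a)–(d) modulo null polynomials, and $\tau\equiv1/N$.

For a main block, let $g=(x^i)^TJx^i$. By (10), (7) and (2),

$$(w^i)^TJw^i+(\tfrac12-\lambda)(\tfrac12+\lambda)g+\tfrac34g\equiv2(x^i)^Tw^i\equiv0.$$

Multiply by $(1\pm g)^2$ and apply $\Lambda$. The three terms on the left are nonnegative, so $\Lambda(g(1\pm g)^2)=0$. Subtracting these two equalities gives $g\equiv0$. The blocks (b) now yield $\theta_j\equiv b^{-2^j}/N$ by induction, and the blocks (a) yield (8). ■

**Theorem 4.2** *The following statements hold for $\mathbf P(m,q,b)$.*

(i) *If $k\ge8m$, the root relaxation is infeasible. In particular, there is no eigenvalue in $[-\frac12,\frac12]$.*

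(ii) *If $k\ge16$, there is a certificate of degree $k$ that uses only linear branchings and has $H\le Cn^2\delta^{-8/k}$.*

*Proof* (i) Suppose that $\Lambda$ is feasible. The derivation of (9) stays within degree $2m\le k/4$. By Proposition 4.1 and (7), $\Lambda(\prod_e\hat\xi_e)=0$. But each $\hat\xi_e-1$ is one of the forms in (3), so expanding the product gives $\Lambda(\prod_e\hat\xi_e)\ge1$.

(ii) We use Taylor approximation on small boxes, as is customary in the analysis of interval methods (see [7]). Let

$$j=\lfloor k/8\rfloor,\qquad \rho=\tfrac1{30}\big(\delta/(7m)\big)^{1/(j+1)}.$$

The root inequalities confine each $\hat\xi_e$ to $[1,2N+1]$. Subdivide each of these ranges at the powers of $1+\rho$. This uses at most $4m\ln(2N+1)/\rho\le Cn^2\delta^{-8/k}$ distinct polynomials.

At a leaf, write $\hat\xi_e=a_e(1+\eta_e)$, where $a_e$ is the left endpoint of its interval. Both $\eta_e$ and $\rho-\eta_e$ are nonnegative combinations of $1$ and linear members of $\mathcal G$. If $\Lambda$ is feasible, it follows that

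$$0\le\Lambda(\eta^\alpha)\le\rho^{|\alpha|},\qquad |\alpha|\le k. \tag{11}$$

For the two missing arcs at $o$, take $\eta=0$, with $a=1$ and $a=1+\delta$ respectively. At a vertex with outgoing arcs $e,f$ and incoming arcs $e',f'$, Proposition 4.1 gives

$$(1+\eta_e)(1+\eta_f)\equiv(1+\beta)(1+\eta_{e'})(1+\eta_{f'}),\qquad 1+\beta=\frac{a_{e'}a_{f'}}{a_ea_f}. \tag{12}$$

Applying $\Lambda$ shows that $|\beta|\le3\rho$.

Let $P$ be the Taylor polynomial of degree $j$ of $\ln(1+t)$. The polynomial

$$P\big((1+t_1)(1+t_2)(1+t_3)-1\big)-P(t_1)-P(t_2)-P(t_3)$$

has no term of degree at most $j$, and the absolute values of its coefficients sum to at most $10^{j+1}$. Also, $|P(\beta)-\ln(1+\beta)|\le(3\rho)^{j+1}$.

Subtract one from both sides of (12) and apply $P$, which is allowed by (7). With $L_e=\ln a_e+\Lambda(P(\eta_e))$, the bounds (11) give

$$|L_e+L_f-L_{e'}-L_{f'}|\le3(30\rho)^{j+1}=3\delta/(7m).$$

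Summing the signed differences over all vertices gives $\ln(1+\delta)\le3\delta/7$, which is false. Hence every leaf is infeasible. ■

## 5. A Lower Bound for the Family

In Sections 5.1 and 5.2, $m$ exceeds a sufficiently large absolute constant, and

$$2\le k\le c_0m/8,\qquad D=4\kappa k\le m^2.$$

For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients, and let $\|f\|_Q$ be the maximum of $|f|$ on $Q$. All cubes are parallel to the axes.

### 5.1. *An almost multiplicative map*

Write $X=(\xi,s)$. Define a ring homomorphism $\Psi_0:\mathbb R[X]\to\mathbb R[t_1,\dots,t_d]$ by

$$\Psi_0(\xi_e)=\prod_jt_j^{2\gamma^j_e},\qquad \Psi_0(s_v)=\prod_jt_j^{\gamma^j(v)},$$

where $\gamma^j(v)$ is the flow of $\gamma^j$ through $v$. These monomials satisfy (8) with $\delta=0$. They have degree at most $2\kappa$, and they take values in $[1,2]$ on the cube

$$T=[1,1+1/(4\kappa)]^d.$$

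Call $f$ *cancellation-free* if $\|\Psi_0(f)\|_1=\|f\|_1$.

**Proposition 5.1** *There is a linear map $f\mapsto\bar f$ on the polynomials in $X$ of degree at most $2k$ such that $\bar f$ is cancellation-free and $\deg\bar f\le\deg f$. Moreover, $\Psi(f)=\Psi_0(\bar f)$ satisfies:*

(i) *$\Psi(1)=1$, and $\Psi(fp)=\Psi(\bar fp)$ whenever $\deg f+\deg p\le2k$;*

(ii) *$\Psi(hp)=0$ whenever $h=0$ is an equation in (8) and $\deg p\le2k-2$;*

(iii) *$\|\Psi(f)-\Psi_0(f)\|_T\le8k4^k\delta\|f\|_1$, provided that $4k\delta\le1$.*

*Proof* Write $\Psi_0(X^\alpha)=t^{\pi(\alpha)}$, and extend $\pi$ linearly to all integer vectors $\mu$. Then

$$\pi_j(\mu)=2\sum_e\gamma_e^j\big(\mu_e+\tfrac12\mu_{\operatorname{tail}(e)}\big).$$

Suppose that $\pi(\mu)=0$ and $\|\mu\|_1\le4k$. The arc function in parentheses is orthogonal to every circulation. So there is a function $\varphi_\mu$ on the vertices, unique up to a constant, with

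$$\mu_e+\tfrac12\mu_{\operatorname{tail}(e)}=\varphi_\mu(\operatorname{head}(e))-\varphi_\mu(\operatorname{tail}(e)). \tag{13}$$

The left side is nonzero on at most $8k\le c_0m$ arcs, and its absolute values sum to at most $4k$. By Proposition 3.1(ii), there is a unique choice of the constant for which $\varphi_\mu$ vanishes at more than $2m/3$ vertices. Make this choice and put $\chi(\mu)=\varphi_\mu(o)$. Summing (13) along a path gives $|\chi(\mu)|\le4k$.

If $\mu$, $\mu'$ and $\mu+\mu'$ are three such vectors, then $\varphi_{\mu+\mu'}-\varphi_\mu-\varphi_{\mu'}$ is constant. The three functions have a common zero, so

$$\chi(\mu+\mu')=\chi(\mu)+\chi(\mu'). \tag{14}$$

Group the monomials of degree at most $2k$ by their images under $\Psi_0$. In each group choose one monomial $X^{\bar\alpha}$ of least degree, and define

$$\overline{X^\alpha}=(1+\delta)^{-\chi(\alpha-\bar\alpha)}X^{\bar\alpha}.$$

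The chosen monomials have distinct images, so every $\bar f$ is cancellation-free. By (14), two monomials in the same group satisfy

$$\Psi(X^\alpha)=(1+\delta)^{-\chi(\alpha-\beta)}\Psi(X^\beta). \tag{15}$$

The factor depends only on $\alpha-\beta$. This proves (i) for monomials, and hence in general.

Next let $\mu$ be the exponent of the left side of an equation in (8) minus that of its right side. For an outgoing equation, (13) gives $\varphi_\mu=0$. For the incoming equation at $v$, $\varphi_\mu$ is the indicator of $v$. Thus $\chi(\mu)=1$ for the equation containing $1+\delta$, and $\chi(\mu)=0$ for all the others. Now (15) gives (ii).

Finally, $|(1+\delta)^{-\chi}-1|\le8k\delta$ when $|\chi|\le4k$ and $4k\delta\le1$. Also, $t^{\pi(\alpha)}\le4^k$ on $T$ when $|\alpha|\le2k$. This proves (iii). ■

### 5.2. *Feasible points of the relaxations*

We now substitute polynomials in $X$ for the variables $\zeta$. Take the vectors (a)–(d) with $\tau=1$ and $\theta_j=b^{-2^j}$, divide them by $N$, and use them as the main blocks of $x$. Set the control blocks of $x$ to zero, and let

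$$\lambda=0,\qquad y=0,\qquad w=-Ax,\qquad z=x\circ w.$$

Thus $w^i=Jx^i$ on the main blocks and $w^i=0$ on the control blocks. Let $g^\#$ be the result of this substitution in $g$, so that $\deg g^\#\le2\deg g$. For $\deg g\le k$ and a cube $Q\subseteq T$, define

$$\Phi(g)=\Psi(g^\#),\qquad \Lambda_Q(g)=\frac1{\operatorname{vol}Q}\int_Q\Phi(g)\,dt.$$

The polynomial $\Phi(g)$ has degree at most $D$. Call $g$ *admissible on* $Q$ if

$$\Phi(g)\ge-m^{-3D}\|\Phi(g)\|_Q\quad\text{throughout }Q.$$

We need two classical inequalities. Let $Q\subseteq T$ have side $\rho$, and let $\deg F\le D$. The inequality of Brudnyi and Ganzburg [5] states that, for measurable $E\subseteq Q$ of relative volume at least $\beta>0$,

$$\|F\|_Q\le(4d/\beta)^{\deg F}\sup_E|F|. \tag{16}$$

Markov's inequality states that

$$\|\partial F/\partial t_j\|_Q\le(2D^2/\rho)\|F\|_Q. \tag{17}$$

Expand $F$ about a point $t^*\in Q$. Since $\|(t-t^*)^\alpha\|_1\le3^{|\alpha|}$, repeated use of (17) gives

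$$\|F\|_1\le\|F\|_Q\sum_{j\le\deg F}\frac{(6dD^2/\rho)^j}{j!}\le(18dD^2/\rho)^{\deg F}\|F\|_Q. \tag{18}$$

**Proposition 5.2** *Let $Q\subseteq T$ be a cube of side $\rho\ge m^8\delta^{1/D}$. Suppose that every inequality of a node, other than the root inequalities, is admissible on $Q$. Then $\Lambda_Q$ is feasible for its relaxation of degree $k$.*

*Proof* Clearly $\Lambda_Q(1)=1$. The substitution turns each equation in (2), and each polynomial in (4), into zero or a constant multiple of a binomial from (8). By Proposition 5.1(ii), $\Lambda_Q$ vanishes on all their multiples of degree at most $k$. It remains to treat the products in (6) that have no factor from (4).

We first check that every form in (3) becomes a cancellation-free polynomial $f$ with $\Psi_0(f)\ge0$ on $T$. Since $JK_i=K_i$, it suffices to consider $a^Tx^i$ for a main block.

- For a block (a), $f$ involves $\xi_e,\xi_{e'},s_v$, where the arcs $e,e'$ both leave or both enter $v$. At $o$, the constant monomial replaces $\xi_{e'}$. The short cycle through $e$ avoids $e'$, so its variable has exponents $2,0,1$ in the three images. Hence $f$ is cancellation-free. The image of the block lies in the cone, so $\Psi_0(f)\ge0$.
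- For a block (b), $f$ is a nonnegative constant.
- For a block (c), $f$ is a nonnegative multiple of $\xi_e-1$.
- For the block (d), $f$ is a nonnegative multiple of $\sigma$, which is a constant minus $3\sum_e\xi_e$. No cancellation occurs, and $\Psi_0(\sigma)\ge2N-8m-2q-2m=0$ on $T$.

After the substitution, $\sum_ix_0^i=1$ holds identically. So each inequality in (5) becomes a nonnegative combination of $1$ and the substituted forms (3). By expanding, we may assume that no factor comes from (5).

Now consider $p^2g_1\cdots g_j$. Constant members of $\mathcal G$ are nonnegative by admissibility, so they can be dropped, as can $p^2$ if it is constant. At most $k$ factors remain, counting $p$ twice. Substitute in each of them. Then apply $f\mapsto\bar f$ to both copies of $p^\#$ and to each factor that does not come from (3). By Proposition 5.1(i), this does not change the value of $\Psi$ on the product.

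Call the resulting factors $f_i$. They are cancellation-free, and we may assume that none is zero. Put

$$F_i=\Psi_0(f_i),\qquad \Pi=\prod_i\|F_i\|_Q,\qquad \omega=(9dk)^{-D}.$$

Note that $\sum_i\deg F_i\le D$. By (16), the set where $|F_i|<(9dk)^{-\deg F_i}\|F_i\|_Q$ has relative volume at most $1/(2k)$ in $Q$. Hence the mean of $|\prod_iF_i|$ over $Q$ is at least $\omega\Pi/2$.

Wherever $\prod_iF_i$ is negative, one of the admissible factors is negative, so $|\prod_iF_i|\le m^{-3D}\Pi\le\omega\Pi/8$ there. Consequently,

$$\frac1{\operatorname{vol}Q}\int_Q\prod_iF_i\,dt\ge\frac{\omega\Pi}4. \tag{19}$$

The hypothesis on $\rho$ implies $4k\delta\le1$. Since the $f_i$ are cancellation-free, Proposition 5.1(iii) and (18) give

$$\Big\|\Psi\Big(\prod_if_i\Big)-\prod_iF_i\Big\|_T\le8k4^k\delta\prod_i\|F_i\|_1\le8k4^k\delta\,(18dD^2/\rho)^D\,\Pi. \tag{20}$$

We have $32k4^k\le4^D$, and $648d^2D^2k\le m^8$ for large $m$. So the right side of (20) is at most $\delta(m^8/\rho)^D\omega\Pi/4\le\omega\Pi/4$. Together with (19), this proves $\Lambda_Q(p^2g_1\cdots g_j)\ge0$. ■

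### 5.3. *The size of a certificate*

**Theorem 5.3** *Let $m$ be sufficiently large, let $2\le k\le c_0m/8$, and put $D=4\kappa k=O(k\log m)$. Every certificate of degree $k$ for $\mathbf P(m,q,b)$ satisfies*

$$(H+1)\,m^{12+5DR}>\delta^{-1/D}. \tag{21}$$

*Proof* We first find a cube on which the images of the $H$ polynomials have constant signs. By the tube bound of Basu and Lerario [3], the following holds for any nonzero polynomial of degree at most $D$ in $d$ variables. The points within distance $\epsilon$ of its zero set occupy at most a fraction $CdD\epsilon/\varrho$ of any ball of radius $\varrho$.

Apply this to the ball inscribed in $T$ and to each nonzero $\Phi(g)$, where $g$ is used in a branching or a single cut. Some point of $T$ has distance greater than $1/(16C\kappa dD(H+1))$ from all their zero sets. Hence, for large $m$, there is a cube $Q_0\subseteq T$ of side $m^{-4}/(H+1)$ on which each of these $H$ polynomials $\Phi(g)$ is either identically zero or nowhere zero.

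Put $\rho_i=m^{8+5Di}\delta^{1/D}$, and suppose that (21) fails. Then $\rho_R$ is at most the side of $Q_0$. We follow a path from the root while maintaining this property:

> After $i$ rounds, every inequality added so far is admissible on every cube $Q\subseteq Q_0$ of side at least $\rho_i$.

It holds at the root. By Proposition 5.2, it implies that $\Lambda_Q$ is feasible for all these cubes, including $Q_0$.

(i) At a branching on $g$, one of $\Phi(g)$ and $\Phi(-g)$ is nonnegative on $Q_0$. Follow the corresponding child.

(ii) At a single cut $g$, feasibility gives $\Lambda_{Q_0}(g)\ge0$. Since $\Phi(g)$ has constant sign on $Q_0$, it is nonnegative there.

(iii) Let $g$ be a cut added in round $i+1$, and let $Q\subseteq Q_0$ have side at least $\rho_{i+1}$. Each $t\in Q$ lies in a cube $Q'\subseteq Q$ of side $\rho_i$. Since $\Lambda_{Q'}$ was feasible before the round, $\Phi(g)$ is nonnegative somewhere in $Q'$. By (17),

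$$\Phi(g)(t)\ge-2dD^2m^{-5D}\|\Phi(g)\|_Q\ge-m^{-3D}\|\Phi(g)\|_Q.$$

Thus the property persists. The path ends at a leaf with a feasible relaxation, which is a contradiction. ■

*Remark 2* For $16\le k\le c_0m/8$, let $H_k$ be the least $H$ over all certificates of degree $k$ with $R=0$. Theorems 4.2 and 5.3 give

$$m^{-12}\,\delta^{-c/(k\log m)}-1\le H_k\le Cn^2\,\delta^{-8/k}.$$

The exponents differ by a factor $O(\log m)$. Letting $b\to\infty$ shows that $H_k$ has no bound in terms of $n$ alone, in contrast with Proposition 2.2.

We can now prove the result announced in Section 1.

**Theorem 5.4** *There are absolute constants $c,C>0$ with the following property. Let $n$ be divisible by three, and let $2\le k\le cn$. Then there is a SOCEiCP of order $n$ with $B=I$, all $n_i=3$, integer entries $|A_{ij}|\le n$ and no eigenvalue in $[-\frac12,\frac12]$, such that:*

(i) *every certificate of degree $k$ for this interval has $H\ge2^{2^{cn}}$ or $R\ge2^{cn}$;*

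(ii) *the root relaxation is infeasible at every degree at least $Ck$.*

*Proof* Let $m$ be the least integer congruent to $1$ modulo $6$ that is large enough for Theorem 5.3 and satisfies $m\ge8k/c_0$. Then $m=O(k)$. Put $b=2$ and $q=\lfloor n/60\rfloor$. For small $c$ we have $q\ge m$. Hence $r_1\le n/12$, and we may take $r_2=n/3-r_1\ge3r_1$. The entries of $A$ are bounded by $N\le n$.

Theorem 4.2(i) gives (ii) and the absence of eigenvalues. Since $D\le q^2$, taking logarithms in (21) gives

$$\log_2(H+1)+(12+5q^2R)\log_2q>2^q/q^2.$$

As $q$ is large, either $H\ge2^{2^{q/2}}$ or $R\ge2^{q/2}$. This proves (i). ■

*Remark 3* The lower bound concerns exact exclusion of an interval. It does not bound the work needed to find one eigenvalue. The instances have approximate solutions with doubly exponentially small residual, which the proof of Proposition 2.1 shows to be necessary for a bound of this size. Reformulations with further variables or non-polynomial functions lie outside the model. Taking logarithms, for example, refutes (8) directly.

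## 6. Conclusions

We have determined the worst-case growth of the enumerative method of [8] when it must exclude an interval exactly. On rational data of the size allowed in Proposition 2.1, the tree has $2^{2^{\Theta(n)}}$ nodes in the worst case. This remains necessary with arbitrary polynomial disjunctions, individually added cuts, and RLT and sum-of-squares constraints, all of degree up to a small multiple of $n$. Avoiding it with unlimited families of cuts takes exponentially many rounds. On the same instances, multiplying the degree by a constant removes the need for a tree. The effect appears with three-dimensional second-order cones and is absent for the orthant.

Two questions remain open. The first is whether the factor $\log m$ in Remark 2 can be removed. The second concerns the number of leaves, which may greatly exceed the number of distinct disjunctions. For fixed $m$, $q$ and $k$, the tree in Theorem 4.2(ii) has $\delta^{-O(m/k)}$ leaves as $\delta\to0$, and we do not know whether this exponent is necessary below the degree threshold.
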